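# On the microscopic limit of matrix-valued Gaussian fields and its multiple collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric ($\beta=1$) and complex Hermitian ($\beta=2$) $d\times d$ matrices whose entries are independent copies of a centered Gaussian random field, normalized to unit variance. Suppose that the rescaled increments of the field converge, with a uniform Hölder bound, to those of a field with stationary increments. We prove that the eigenvalues then have a functional scaling limit as $d\to\infty$, in the bulk and at the edge. No Markov property is needed. The limit is the spectrum of a renormalized infinite random matrix whose determinant is an explicit Wiener chaos series. For fractional Brownian entries with $N$ parameters and index $H$, we show that $k$ limiting eigenvalues collide if and only if $N/H>k-1+\beta k(k-1)/2$. In that case any $k$ consecutive eigenvalues collide almost surely, and the rescaled collision sets of the finite matrices converge in law.

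## 1. Introduction

### 1.1. Background and the main results

This paper starts from the work of Song, Xiao and Yuan [SXY], who studied when $k$ eigenvalues of a matrix-valued Gaussian field of fixed size can coincide. We let the size tend to infinity and look at the scale of individual eigenvalues.

Fix $N\ge1$ and $\beta\in\{1,2\}$, and write $\iota=\sqrt{-1}$. Let $b=\{b(t):t\in\mathbb R^N\}$ be a centered Gaussian field with variance $v(t)$, and let $b_{ij},b'_{ij}$ be independent copies of it. Put
$$
B_{ii}=\sqrt{2/\beta}\;b_{ii},\qquad B_{ij}=\overline{B_{ji}}=\beta^{-1/2}\big(b_{ij}+\iota\mathbf 1_{[\beta=2]}b'_{ij}\big)\quad(i<j).\tag{1.1}
$$
We call $B$, or its $d\times d$ corner, the matrix field *associated with* $b$. The main example is fractional Brownian motion (fBm) of index $H\in(0,1)$, for which $b(0)=0$ and $\mathbb E(b(s)-b(t))^2=|s-t|^{2H}$. Our question is the following.

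> Do the individual eigenvalues, as functions of $t$, have a scaling limit when $d\to\infty$? If so, what becomes of their collisions?

For Brownian entries the eigenvalues form Dyson's non-colliding diffusion [Dy]. Its local limits are the infinite Dyson model [KT, Ts] and the Airy line ensembles [PS, GXZ, HZ]. Sodin [So] constructed an edge limit for time-dependent Wigner matrices by the moment method.

For fractional entries [NP] the eigenvalues are not Markov, and no determinantal formulas are available. The known limit theorems concern the empirical spectral measure and its fluctuations [PPP, JPP, DJP]. For smoothly varying matrices, a universal limit is predicted in physics [SA, GW]. Kolupaiev [Ko] proved that local statistics become independent beyond the scale considered here. To our knowledge, the bulk limit had not been constructed outside the Markov case.

Collisions are understood for fixed $d$. Let
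$$
q_k=k-1+\beta k(k-1)/2 .\tag{1.2}
$$
For fBm entries, $k$ eigenvalues collide with positive probability if $N/H>q_k$ and with probability zero if $N/H<q_k$. This is due to Jaramillo and Nualart [JN] for $k=2$ and to [SXY] in general. The critical case was settled in [LSXY]. These results are not uniform in $d$.

We construct the limit as an infinite matrix $\operatorname{diag}(x_j)+B(t)$. The columns of $B(t)$ are not in $\ell^2$ when $v(t)>0$, so this sum has to be renormalized. We assume:

**(B1)** There is $\alpha>0$ such that $\|b(s)-b(t)\|_2\le C_I|s-t|^\alpha$ on every compact set $I$.

Let $a\in\mathbb R$, and let $(x_j)_{j\ge1}$ be real numbers with
$$
\sum_j(1+x_j^2)^{-1}<\infty.\tag{1.3}
$$
Put $u_j=(x_j-\iota)^{-1}$. For finite $S\subset\mathbb N$ define the entire functions
$$
\phi(z)=e^{a(z-\iota)}\prod_j\big(1-(z-\iota)u_j\big)e^{(z-\iota)\operatorname{Re}u_j},\qquad \phi_S(z)=\frac{\phi(z)}{\prod_{j\in S}(x_j-z)}.\tag{1.4}
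$$
Let $T_vf(z)=\mathbb Ef(z+\iota\sqrt v\,Z)$, with $Z$ standard normal. Thus $T_v=e^{-v\partial_z^2/2}$. Our central object is
$$
\Phi(z,t)=\sum_{S\text{ finite}}{:}\det B_S(t){:}\;\,T_{v(t)}\phi_S(z),\tag{1.5}
$$
where $B_S$ is the principal submatrix on $S$ and the colons denote Wick ordering.

An *approximating sequence* is a sequence of $d\times d$ matrix fields
$$
Y_d(t)=A_d+B_d(t)+\kappa_dv_d(t),\qquad A_d=\operatorname{diag}(x^d_1,\dots,x^d_d),\quad \kappa_d\in\mathbb R,\tag{1.6}
$$
where $B_d$ is associated with a field $b_d$ of variance $v_d$, and the following holds.

**(B2)** With $u_j^d=(x_j^d-\iota)^{-1}\mathbf 1_{[j\le d]}$, we have $u^d\to u$ in $\ell^2$ and $a_d:=\kappa_d-\sum_j\operatorname{Re}u^d_j\to a$. The fields $b_d$ are jointly Gaussian with $b$, satisfy (B1) uniformly, and $\|b_d(t)-b(t)\|_2\to0$ for each $t$.

Here $(B_d,B)$ is built from independent copies of $(b_d,b)$. Fields indexed by $d$ need only be defined on balls that exhaust $\mathbb R^N$. The simplest example is the sequence of *finite sections*, given by $x_j^d=x_j$, $a_d=a$ and $b_d=b$. Finite matrices and their resolvents are extended to $\ell^2$ by zeros.

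**Theorem 1.1.** *Assume (B1).*

(i) *Under (1.3), the series (1.5) converges in every $L^p$, uniformly on compact subsets of $\mathbb C\times\mathbb R^N$. Almost surely, for all $t$, the zeros of $\Phi(\cdot,t)$ are, with multiplicity, the eigenvalues of a self-adjoint operator $Y(t)$ on $\ell^2$. Its resolvent is Hilbert–Schmidt and is continuous in $t$ for that norm.*

(ii) *Under (1.3), for every approximating sequence and every compact set $I$,*
$$
\sup_{t\in I}\big\|(Y_d(t)-\iota)^{-1}-(Y(t)-\iota)^{-1}\big\|_{HS}\to0\quad\text{in probability.}
$$

(iii) *Suppose that (1.3) fails and $v(t)>0$. Then there are no real constants $c_d$ for which the $d\times d$ corners of $\operatorname{diag}(x_j)+B(t)+c_d$ converge in probability, in the strong resolvent sense, to a self-adjoint operator.*

The shift $\kappa_dv_d$ plays the role of the counterterm for the continuous Anderson Hamiltonian [AC].

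We now return to the question above. Fix $E\in(-2,2)$ (the *bulk*) or $E=2$ (the *edge*). Set $\kappa_d=-E\sqrt d/(2\gamma_d)$, where

| | $\gamma_d$ | $\{x_j\}$ | $m_*(z)$ | $\epsilon(t)$ |
|---|---|---|---|---|
| bulk | $\sqrt{d(4-E^2)}/(2\pi)$ | $\mathrm{Sine}_\beta$ process of density 1 | $\iota\pi$ | $0$ |
| edge | $d^{1/6}$ | $\mathrm{Airy}_\beta$ point process | $\sqrt z$ | $v(t)^2/4$ |

The points are independent of $B$ and are listed in decreasing order. In the bulk we index them by $\mathbb Z$, with $x_0>0>x_1$. The constant $a$ is determined by the points through
$$
-\phi'(\iota\eta)/\phi(\iota\eta)-m_*(\iota\eta)\to0\quad\text{in probability as }\eta\to\infty;\tag{1.7}
$$
see Lemma 3.1. Random entire functions of this kind are familiar as limits of a single characteristic polynomial [CNN, VV2, LP].

Let $X_d$ be the $d\times d$ field associated with a centered Gaussian field $\xi_d$ of unit variance. We assume:

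**(T)** $\gamma_d\|\xi_d(s)-\xi_d(t)\|_2\to\|b(s)-b(t)\|_2$, where $b$ has stationary increments and $b(0)=0$. Moreover $\gamma_d\|\xi_d(s)-\xi_d(t)\|_2\le C_I|s-t|^\alpha$ on compact sets, for some $\alpha>0$.

If $\xi$ is an fBm and $t_0\ne0$, then (T) holds for
$$
\xi_d(t)=\xi(\tau)/|\tau|^H,\qquad \tau=t_0+|t_0|\gamma_d^{-1/H}t,\tag{1.8}
$$
with $b$ an fBm. Suitable rescalings of fractional Brownian sheets and of smooth fields also satisfy (T).

Let $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ be the eigenvalues of $X_d(t)$. Put $n_d=\#\{i:\lambda_i(0)>E\sqrt d\}$ in the bulk and $n_d=0$ at the edge, and define
$$
\mu^d_j(t)=\gamma_d\big(\lambda_{n_d+j}(t)-E\sqrt d\big).
$$

**Theorem 1.2.** *Assume (T). Almost surely, the eigenvalues of $Y(t)+\epsilon(t)$ have a unique non-increasing enumeration by continuous functions $\mu_j(t)$ with $\mu_j(0)=x_j$. The functions $\mu^d_j$ converge to the $\mu_j$ jointly in law, uniformly on compact sets. The law of the unlabelled family $\{\mu_j\}$ is invariant under translations of $t$ and, in the bulk, under addition of a constant.*

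The limit is not specific to Gaussian entries. By a Wigner matrix we mean one with independent centered sub-Gaussian entries of unit variance, whose diagonal and off-diagonal laws are fixed. For $\beta=2$, the off-diagonal real and imaginary parts are i.i.d.

**Corollary 1.1.** *Assume (B1). Let $X$ be a $d\times d$ Wigner matrix. Let $\tilde B$ be independent of $X$ and built as in (1.1) from a centered field that has sub-Gaussian marginals and the covariance of $b$. For any $t_1,\dots,t_m$, the spectra of $\gamma_d(X-E\sqrt d)+\tilde B(t_i)+\kappa_dv(t_i)$ converge jointly in law, as point processes, to those of $Y(t_i)$.*

We turn to collisions. For $k\ge2$ let
$$
\mathcal K_k=\{(t,z): z\text{ is an eigenvalue of }Y(t)\text{ of multiplicity at least }k\},
$$
and define $\mathcal K_k^d$ from $Y_d$ in the same way. When $N<q_k$, a collision can be removed by a uniformly small perturbation. Convergence of these sets therefore does not follow from convergence of the eigenvalues. We use a uniform version of the hypotheses of [SXY]:

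**(B3)** On each compact set $I\not\ni0$, uniformly in large $d$,
$$
v_d\ge c,\qquad \|b_d(s)-b_d(t)\|_2\le C|s-t|^H,\qquad \operatorname{Var}(b_d(s)\mid b_d(t))\ge c|s-t|^{2H}.
$$

Closed sets are given the Fell topology.

**Theorem 1.3.** *Let $b$ be an fBm of index $H$, and let the $x_j$ be distinct and satisfy (1.3).*

(i) *If $N/H\le q_k$, then $\mathcal K_k=\emptyset$ almost surely.*

(ii) *If $N/H>q_k$, then $\mathcal K_k\ne\emptyset$ with positive probability.*

(iii) *For every approximating sequence satisfying (B3), $\mathcal K^d_k\to\mathcal K_k$ in probability.*

For the limits of Theorem 1.2, positive probability improves to probability one. Put
$$
\mathcal C_{j,k}=\{t:\mu_j(t)=\dots=\mu_{j+k-1}(t)\},
$$
and define $\mathcal C^d_{j,k}$ from the $\mu^d_j$.

**Theorem 1.4.** *Let $\xi_d$ be given by (1.8), and suppose that $N/H>q_k$. In the bulk and at the edge, the following hold for every $j$.*

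(i) *Almost surely, $\mathcal C_{j,k}$ is unbounded and has Hausdorff dimension $N-Hq_k$.*

(ii) *$\mathcal C_{j,k}^d\to\mathcal C_{j,k}$ in law.*

Since $\mathcal C_{j,k}$ is closed and does not contain $0$, this identifies the scale on which collisions occur.

**Corollary 1.2.** *Consider the $d\times d$ field associated with fBm, where $N/H>q_k$, and fix $t_0\neq0$. Let $\delta_d$ be the distance from $t_0$ to the nearest time at which the $k$ largest eigenvalues coincide. Then $d^{1/(6H)}\delta_d$ converges in law to an almost surely positive and finite variable. For the bulk eigenvalues with indices $n_d+1,\dots,n_d+k$, the same holds with $d^{1/(2H)}$ in place of $d^{1/(6H)}$.*

In particular, for fBm entries and any fixed box with non-empty interior, the collision probability shown to be positive in [SXY] tends to one as $d\to\infty$.

**Remark 1.1.** Theorems 1.1 and 1.2 allow anisotropic fields. The collision results are proved only when $b$ is an isotropic fBm, because we use its scaling and its strong local nondeterminism. We leave the anisotropic versions open.

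### 1.2. Notations and preliminaries

We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $\operatorname{osc}(g,Q)$ for the diameter of $g(Q)$. The dyadic cube of side $2^{-n}$ containing $t$ is $Q_n(t)$. Constants $c,C$ may change from line to line. The results we quote are stated in Section 5.

Write $B=\sqrt{2/\beta}\sum_\nu b_\nu\mathsf e_\nu$. Here $(\mathsf e_\nu)$ is the standard orthonormal basis of the symmetric or Hermitian matrices, and the $b_\nu$ are independent copies of $b$. If $h$ is a linear functional of $b$ and the $b_d$, then $h_\nu$ denotes its $\nu$-th copy.

Let $g_n(\nu_1,\dots,\nu_n)$ be a symmetric, square-summable array with values in a separable Hilbert space $\mathbb K$. Put
$$
g_n[h^1,\dots,h^n]=\sum g_n(\nu_1,\dots,\nu_n)\,{:}h^1_{\nu_1}\cdots h^n_{\nu_n}{:}\,.
$$
This expression is symmetric and multilinear. By hypercontractivity [Ja], for $p\ge2$,
$$
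\|g_n[h^1,\dots,h^n]\|_p\le p^{n/2}\sqrt{n!}\,\|g_n\|\prod_i\|h^i\|_2.\tag{1.9}
$$
We call $g(t)=\sum_{n\ge0} g_n(v(t))[b(t),\dots,b(t)]$ a *regular series* if the arrays $g_n(v)$ are $C^1$ in $v$ and
$$
|g|_R:=\sum_nR^n\sqrt{n!}\,\sup_{0\le v\le R}\big(\|g_n(v)\|+\|g_n'(v)\|\big)<\infty\quad\text{for all }R\ge1 .
$$
Three properties follow from (1.9), multilinearity and Kolmogorov's criterion.

**(R1)** On a compact set $I$, for a suitable $R=R(p,I)$,
$$
\|g(t)\|_p\le C|g|_R,\qquad \|g(s)-g(t)\|_p\le C|g|_R\,\|b(s)-b(t)\|_2.
$$
Hence the series converges in $L^p$ uniformly on $I$, and its sum is Hölder of every order below $\alpha$.

**(R2)** The gradient $\nabla g=(\partial_\nu g)_\nu$, defined by the arrays $(n+1)g_{n+1}$, is a regular series in $\ell^2\otimes\mathbb K$, and $|\nabla g|_R\le|g|_{2R}$. For polynomials it is the ordinary gradient in the variables $b_\nu(t)$.

**(R3)** Let $g^d$ be regular series in fields $b_d$ as in (B2), with $|g^d-g|_R\to0$ for all $R$. Then $g^d\to g$ in every $L^p$, uniformly on compact sets. Indeed, there is convergence for each $t$, and (R1) holds uniformly in $d$.

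## 2. The infinite matrix: proof of Theorem 1.1

With $w=z-\iota$, we can rewrite (1.4) as
$$
\phi_S(z)=e^{aw}\prod_{j\in S}u_je^{w\operatorname{Re}u_j}\prod_{j\notin S}(1-wu_j)e^{w\operatorname{Re}u_j}.\tag{2.1}
$$
For an approximating sequence, define $\phi^d_S$ by (2.1) with $(a_d,u^d)$, and define $\Phi_d$ by (1.5) with $\phi_S^d,B_d,v_d$. Only sets $S\subset\{1,\dots,d\}$ contribute.

The first lemma explains formula (1.5). Taking expectations in it gives the classical fact that the mean characteristic polynomial follows the backward heat flow.

**Lemma 2.1.** *We have*
$$
\Phi_d(z,t)=e^{\kappa_d(z-\iota)-\kappa_d^2v_d(t)/2}\,\frac{\det(Y_d(t)-z)}{\det(A_d-\iota)} .
$$

*Proof.* We omit $d$ and $t$. Let $P_S(z)=\prod_{j\notin S}(x_j-z)$, and let $B'$ be an independent copy of $B$. Any polynomial $F(B)$ equals the Wick ordering of the polynomial $B\mapsto\mathbb E'F(B+B')$.

Expand $\det(B+(A-z+B'))$ into minors of $B$ times complementary minors of $A-z+B'$. The law of the latter matrix is invariant under conjugation by diagonal sign matrices, so its non-principal minors have mean zero. Only involutions contribute to the mean of a principal minor, and each transposition gives a factor $-v$. Thus
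$$
\mathbb E'\det(A-z+B')_{S^c}=\sum_m(-v)^m(2m-1)!!\sum_{R\subset S^c,\,|R|=2m}P_{S\cup R}(z)=T_vP_S(z).
$$
Hence $\det(A+B-z)=\sum_S{:}\det B_S{:}\,T_vP_S(z)$. To conclude, use $\phi_S=e^{\kappa(z-\iota)}P_S/\det(A-\iota)$ and
$$
T_v(e^{\kappa\,\cdot}P_S)(z)=e^{\kappa z-\kappa^2v/2}\,T_vP_S(z-\kappa v).\qquad\square
$$

Let $\mathbb K$ be the space of square-integrable holomorphic functions on an arbitrary fixed disc centered at $0$.

**Lemma 2.2.** *$\Phi$ is a regular series in $\mathbb K$, and $|\Phi_d-\Phi|_R\to0$ for all $R$.*

*Proof.* The variables ${:}\det B_S{:}$ are orthogonal. For sets of different sizes this is the orthogonality of Wiener chaoses. For distinct sets $S,S'$ of equal size, each monomial of $\det B_S$ contains an entry absent from $B_{S'}$.

Write $B=(\Gamma+\Gamma^*)/\sqrt2$, where $\Gamma$ has i.i.d. real or complex Gaussian entries of variance $v$. The polynomial $\det\Gamma_S$ is already Wick ordered, and $\mathbb E[\Gamma\mid B]=B/\sqrt2$. For $|S|=n$ we get ${:}\det B_S{:}=2^{n/2}\mathbb E[\det\Gamma_S\mid B]$, so
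$$
\|{:}\det B_S{:}\|_2^2\le(2v)^nn!.\tag{2.2}
$$

For $y\ge0$, (2.1) gives
$$
\sum_Sy^{|S|}|\phi_S(z)|^2=|e^{aw}|^2\prod_j\big(|1-wu_j|^2+y|u_j|^2\big)e^{2\operatorname{Re}w\operatorname{Re}u_j}.
$$
Since $\operatorname{Im}u_j=|u_j|^2$ and $1+r\le e^r$, the $j$-th factor is at most $\exp((|z|^2+y)|u_j|^2)$. It is also at most $C(1+|z|^2+y)e^{2|z|}$.

Given $\varepsilon>0$, apply the first bound to a tail with $\sum|u_j|^2\le\varepsilon/2$, and the second to the finitely many remaining factors. The sum is then at most $C_\varepsilon e^{\varepsilon(|z|^2+y)}$. Choosing $y=n/\varepsilon$ yields
$$
n!\sum_{|S|=n}|\phi_S(z)|^2\le C_\varepsilon(e\varepsilon)^ne^{\varepsilon|z|^2}.\tag{2.3}
$$
The same bound holds for $\phi^d_S$, uniformly in $d$, because $u^d$ converges in $\ell^2$.

For $v\le R$ and small $\varepsilon$, the right side of (2.3) is integrable against the Gaussian measure that defines $T_v$. The derivative $\partial_vT_v=-\frac12\partial_z^2T_v$ is handled by Cauchy's estimate. Together with (2.2), this bounds the $n$-th term of $|\Phi|_R$ and of $|\Phi_d|_R$ by $CR^n(2e\varepsilon)^{n/2}$. That is summable for small $\varepsilon$.

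It remains to prove convergence for fixed $n$. In (2.1), the factor multiplying $\prod_{j\in S}u^d_j$ converges locally uniformly in $z$. It is locally bounded, uniformly in $d$ and in $|S|=n$. Since $u^d\to u$ in $\ell^2$, we obtain $\sum_{|S|=n}|\phi^d_S-\phi_S|^2\to0$ locally uniformly. The domination (2.3) allows us to apply $T_v$, uniformly in $v\le R$. $\square$

Let $G_d=(Y_d(t)-z)^{-1}$. By Lemma 2.1,
$$
\Psi_d:=\Phi_dG_d=\sqrt{\beta/2}\,\sum_\nu(\partial_\nu\Phi_d)\,\mathsf e_\nu .
$$
Properties (R2) and (R3) therefore give
$$
\Phi_d\to\Phi,\qquad \|\Psi_d-\Psi\|_{HS}\to0\tag{2.4}
$$
in every $L^p$, uniformly on compact subsets of $\mathbb C\times\mathbb R^N$. Here $\Psi$ is a regular series that does not depend on the approximating sequence. To divide by $\Phi$, we must exclude exceptional times at which it vanishes identically.

**Lemma 2.3.** *Almost surely, $\Phi(z,t)\ne0$ for all $t$ and all $z\notin\mathbb R$.*

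*Proof.* We use finite sections. By Hurwitz's theorem, either $\Phi(\cdot,t)\equiv0$ or all its zeros are real. Fix a cube $I$, a number $V>\sup_Iv$, an exponent $p\ge2N/\alpha$, and $\eta>0$ with $\eta^2>8Vp$. We show that $\Phi(\iota\eta,\cdot)$ does not vanish on $I$.

First, $\|\Phi(\iota\eta,t)\|_2>0$ for each $t$. Otherwise $\Phi(\cdot,t)\equiv0$ almost surely, so its mean $T_v\phi$ vanishes identically. This is impossible, because $\phi(z)=\mathbb E\,T_v\phi(z+\sqrt vZ)$ by the mean value property.

By continuity this norm is bounded below on $I$. The Paley–Zygmund and Markov inequalities, with (2.4), give a constant $K$ such that for all $t\in I$ and large $d$, the set
$$
\mathcal A=\{B_d(t):\ |\Phi_d(\iota\eta,t)|\ge1/K,\ \|G_d(\iota\eta,t)\|_{HS}\le K\}
$$
has probability at least $1/K$.

Move from a point of $\mathcal A$ along a segment of Hilbert–Schmidt length $r$. The resolvent identity gives $\|G_d\|_{HS}\le K+r/\eta^2$ on the segment, and this norm bounds the gradient of $\log|\Phi_d|$. At the endpoint, therefore,
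$$
|\Phi_d|\ge K^{-1}e^{-Kr-r^2/\eta^2}.
$$
By (5.2), the distance from $B_d(t)$ to $\mathcal A$ exceeds $r$ with probability at most $Ke^{-r^2/(8V)}$. Hence $\mathbb E|\Phi_d(\iota\eta,t)|^{-p}\le C$.

By Fatou's lemma, $\int_I|\Phi(\iota\eta,t)|^{-p}dt<\infty$ almost surely. Since $p\alpha/2\ge N$, a Hölder function of order $\alpha/2$ with this property has no zero in $I$. $\square$

For a finite set $J$, deleting the rows and columns in $J$ from $Y_d$ gives another approximating sequence. Its data are $(x_j)_{j\notin J}$ and $a+\sum_{j\in J}\operatorname{Re}u_j$. We mark the corresponding objects by a superscript $J$, normalized so that
$$
\Phi^J_d/\Phi_d=\det(Y_d^J-z)/\det(Y_d-z).
$$
All the results above apply to them.

*Proof of Theorem 1.1.* By (2.4) and Lemma 2.3, $G_d\to G:=\Psi/\Phi$ in probability in Hilbert–Schmidt norm, locally uniformly on $(\mathbb C\setminus\mathbb R)\times\mathbb R^N$. The limit is continuous, satisfies the resolvent identity, and obeys $G(\bar z,t)=G(z,t)^*$. It is thus the resolvent of a self-adjoint operator as soon as its range is dense.

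To prove density, take finite sections and $z=\iota$, and fix $j$. Let $e_j$ be the $j$-th basis vector and $\mathbf b_d(t)$ the $j$-th column of $B_d(t)$. Schur's formulas read
$$
G^{\{j\}}_d=G_d-\frac{G_de_je_j^*G_d}{(G_d)_{jj}},\qquad e_j=\frac{G_de_j}{(G_d)_{jj}}+G_d^{\{j\}}\mathbf b_d .\tag{2.5}
$$
Here $(G_d)_{jj}\to\Phi^{\{j\}}/\Phi\neq0$. The first formula shows that $\operatorname{Ran}G^{\{j\}}\subset\operatorname{Ran}G$.

The column $\mathbf b_d$ is Gaussian and independent of $\Psi_d^{\{j\}}-\Psi^{\{j\}}$. By conditioning on this operator and using (2.4) and (R1), we see that $(\Psi_d^{\{j\}}-\Psi^{\{j\}})\mathbf b_d$ tends to zero in $L^p(\mathbb P;\ell^2)$ for each $t$, and that its increments are $O(|s-t|^\alpha)$ in that norm. It therefore tends to zero locally uniformly, almost surely along a subsequence.

We may thus replace $G_d^{\{j\}}\mathbf b_d$ by $G^{\{j\}}\mathbf b_d$ when passing to the limit in the second formula of (2.5). So $e_j$ lies in the closure of $\operatorname{Ran}G(\iota,t)$ for all $t$. This defines $Y(t)$ and proves (ii). The eigenvalues of $Y(t)$ and the zeros of $\Phi(\cdot,t)$ are both the limits of the eigenvalues of $Y_d(t)$, with multiplicity. This proves (i).

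For (iii), suppose that such constants exist, and let $G_d$ now denote the resolvent of the corner at $\iota$. Then $1/(G_d)_{11}$ is tight. We have
$$
1/(G_d)_{jj}=x_j+B_{jj}+c_d-\iota-\mathbf b_d^*G_d^{\{j\}}\mathbf b_d .
$$
Given the minor, the quadratic form has mean $v\operatorname{Tr}G_d^{\{j\}}$ and variance at most $2v^2\operatorname{Im}\operatorname{Tr}G_d^{\{j\}}$. By interlacing, $|\operatorname{Tr}G_d-\operatorname{Tr}G_d^{\{j\}}|\le\pi$.

Taking $j=1$, we find first that $\operatorname{Im}\operatorname{Tr}G_d$ is tight, and then that $c_d-v\operatorname{Tr}G_d$ is tight. Hence $1/(G_d)_{jj}-x_j$ is tight, uniformly in $j$ and $d$. Choose $K$ so that each event $\{|(G_d)_{jj}|\ge(|x_j|+K)^{-1}\}$ has probability at least $1/2$. With probability at least $1/3$,
$$
\operatorname{Im}\operatorname{Tr}G_d\ge\sum_j|(G_d)_{jj}|^2\ge\frac14\sum_{j\le d}(|x_j|+K)^{-2}.
$$
The right side diverges, which contradicts tightness. $\square$

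## 3. The bulk and the edge: proof of Theorem 1.2

We first verify (B2) for the matrix at time $0$. The argument is in the spirit of the theory of random Herglotz functions in [AW].

**Lemma 3.1.** *Let $X$ be $X_d(0)$ or a Wigner matrix, and let $x_j^d$ be the eigenvalues of $\gamma_d(X-E\sqrt d)$. The limiting point process satisfies (1.3), and (1.7) determines $a$ as a function of its points. There are a coupling and a labelling for which $u^d\to u$ in $\ell^2$ and $a_d\to a$ almost surely.*

*Proof.* Put
$$
m_d(z)=\sum_j\frac1{x_j^d-z}-\kappa_d=-a_d+\sum_j\frac{1+x_j^dz}{x_j^d-z}\,|u_j^d|^2.
$$
After rescaling, the local law (5.1) gives, for large $\eta$,
$$
\limsup_d\mathbb E|m_d(\iota\eta)-m_*(\iota\eta)|^2\le C\eta^{-2}.\tag{3.1}
$$
The imaginary part shows that $\sum_j|u^d_j|^2$ is tight, and then the real part shows that $a_d$ is tight.

Pass to a subsequence and use Skorokhod's representation. We may then assume that, almost surely, $x_j^d\to x_j$, $a_d\to a$ and $\sum|u_j^d|^2\to\sum|u_j|^2+\delta$, with $\delta\ge0$. It follows that
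$$
m_d(z)\to-a+\delta z+\sum_j\frac{1+x_jz}{x_j-z}|u_j|^2=\delta z-\frac{\phi'(z)}{\phi(z)}.
$$
At $z=\iota\eta$, both the last sum and $m_*$ are $o(\eta)$. Thus (3.1) forces $\delta=0$ and (1.7). In particular, the limit law does not depend on the subsequence. Coordinatewise convergence together with convergence of norms gives $u^d\to u$ in $\ell^2$. $\square$

The next lemma shows that no labelled eigenvalue escapes to infinity.

**Lemma 3.2.** *Under (T), $\sup_{t\in I}|\mu_j^d(t)|$ is tight for each $j$ and each ball $I$ centered at $0$.*

*Proof.* At the edge, apply (5.3) to the $1$-Lipschitz function $\lambda_j$. It gives $\|\mu_j^d(s)-\mu^d_j(t)\|_p\le C_p|s-t|^\alpha$. Since $\mu_j^d(0)$ is tight, Kolmogorov's criterion proves the claim.

In the bulk the index $n_d$ is random, so we use a smoothed counting function. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $F_y(t)=\sum_i\chi(\mu_i^d(t)-y)$.

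As a function of $X_d(t)$, its squared gradient is at most $C\gamma_d^2$ times the number of $\mu_i^d(t)$ in $[y,y+1]$. By (5.1), the moments of this number are bounded as $d\to\infty$, with bounds independent of $y$. Hence (5.3) and Kolmogorov's criterion give
$$
\limsup_d\mathbb E\sup_I|F_y(t)-F_y(0)|\le C,
$$
with $C$ independent of $y$. If $y>0$ and $\mu_j^d(t)>y+1$, then
$$
F_y(t)-F_y(0)\ge j+\#\{i:0<\mu^d_i(0)\le y\}.
$$
The right side tends to infinity in probability as $d\to\infty$ and then $y\to\infty$. This bounds $\mu_j^d$ from above. The lower bound is symmetric. $\square$

*Proof of Theorem 1.2.* Let $c_d(t)=\mathbb E\xi_d(0)\xi_d(t)$, and put
$$
b_d(t)=\gamma_d\big(\xi_d(t)/c_d(t)-\xi_d(0)\big).\tag{3.2}
$$
This field is independent of $\xi_d(0)$, and $c_d=(1+v_d/\gamma_d^2)^{-1/2}$. By (T), it satisfies (B1) uniformly and its covariance converges to that of $b$.

We can therefore couple $b_d$ and $b$ as in (B2). To do so, couple them on finite sets that increase slowly to a dense set, using square roots of the covariance matrices, and extend them conditionally independently.

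With $A_d=\gamma_d(X_d(0)-E\sqrt d)$ we have the identity
$$
\gamma_d\big(X_d(t)-E\sqrt d\big)=c_d(t)\big(A_d+B_d(t)+\kappa_dv_d(t)+\epsilon_d(t)\big),\tag{3.3}
$$
where
$$
\epsilon_d=E\gamma_d\sqrt d\,\Big(1+\frac{v_d}{2\gamma_d^2}-\sqrt{1+v_d/\gamma_d^2}\Big).
$$
Taylor's formula shows that $c_d\to1$ and $\epsilon_d\to\epsilon$ locally uniformly.

The field $B_d$ is independent of $A_d$, and its law is invariant under orthogonal or unitary conjugation. We may thus take $A_d$ diagonal. By Lemma 3.1, the results of Section 2 apply conditionally on the initial spectra.

By Lemma 3.2 and Skorokhod's representation, along a subsequence we may assume that, almost surely, $\Phi_d\to\Phi$ and each sequence $(\mu_j^d)_d$ is locally bounded. Fix $t$. By Hurwitz's theorem, for $s$ in a small ball around $t$ and large $d$, the value $\mu_j^d(s)$ lies close to the discrete spectrum of $Y(t)+\epsilon(t)$. Being continuous, it stays close to a single point of that spectrum. So $(\mu_j^d)_d$ is equicontinuous.

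Any subsequential limit $(\mu_j)$ is a continuous ordered enumeration of the spectrum, with $\mu_j(0)=x_j$. Two such enumerations differ by a locally constant shift of labels, which is zero at $t=0$. This proves existence, uniqueness and convergence.

Finally, $\xi_d(s+\cdot)$ satisfies (T) with the same $b$. In the bulk, the proof is unchanged if the center $E\sqrt d$ is moved by $y/\gamma_d$. These two observations give the invariance properties. $\square$

*Proof of Corollary 1.1.* Let $G(z,t)$ be the resolvent of the matrix in the statement. It suffices to prove joint convergence of finitely many variables $\operatorname{Tr}G(z_l,t_i)-\kappa_d$, with $\operatorname{Im}z_l>0$, to $-\partial_z\Phi/\Phi$. For Gaussian $\tilde B$ this follows from Lemma 3.1, Lemma 2.1 and (2.4).

In general, replace the $O(d^2)$ scalar fields in $\tilde B$ by Gaussian ones, one at a time. Each intermediate matrix is an affine image of a matrix to which the entrywise local law of Section 5.1 applies. So, outside an event of superpolynomially small probability,
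$$
\max_{i,j}|G_{ij}|\le d^{\varepsilon-2/3},\qquad \max_{i,j}|(G^2)_{ij}|\le C\max_i\operatorname{Im}G_{ii}\le d^{\varepsilon-1}.
$$
By the resolvent expansion, these bounds persist, up to constants, when one entry is changed by $O(d^\varepsilon)$.

Consider a function of the traces with three bounded derivatives. Its third derivatives with respect to the values of one scalar field are $O(d^{3\varepsilon-7/3})$ on the good event, and are always $O(1)$. Since the first two moments match, the total error is $O(d^{3\varepsilon-1/3})$. This tends to zero for small $\varepsilon$. $\square$

## 4. Collisions: proofs of Theorems 1.3 and 1.4

In this section $b$ is an fBm and the $x_j$ are distinct, so there is no collision at $t=0$. Fix $k\ge2$ and write $q=q_k$. We first reduce collisions to zeros of a $q$-dimensional fBm with an independent drift.

Let $|J|=k$. The Schur complement of $Y_d-z$ on $J$ is $(B_d)_J+M_d$, where
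$$
M_d(z,t)=(A_d)_J+\kappa_dv_d-z-(B_d)_{J,J^c}\,G_d^J\,(B_d)_{J^c,J}.
$$
Thus $\Phi_d=\Phi_d^J\det((B_d)_J+M_d)$.

The $(k-1)$-th derivative of $\det$ in a direction $P$ is the linear map $X\mapsto(k-1)!\operatorname{Tr}(\operatorname{adj}(P)X)$, and the matrices $\operatorname{adj}(P)$ include all positive definite ones. The entries of $\Phi_d^J((B_d)_J+M_d)$ are therefore fixed linear combinations of derivatives of $\Phi_d$. By (R2) and (R3), this matrix converges to a regular series $\Xi$.

Hence $M_d\to M:=\Xi/\Phi^J-B_J$ locally uniformly where $\Phi^J\ne0$, and
$$
\Phi=\Phi^J\det(B_J+M),\qquad G_J=(B_J+M)^{-1}.\tag{4.1}
$$
Both $M$ and $\Phi^J$ depend only on the entries outside the block $J\times J$. For real $z$, the matrix $M$ is Hermitian and $\partial_zM\le-1$, since this holds for $M_d$.

Let $\Delta$ be a compact interval with rational endpoints. Let $O$ be the open set of $t\ne0$ such that $\Phi^J(\cdot,t)$ has no zero in $\Delta$ and $\operatorname{Tr}(B_J(t)+M(\cdot,t))$ has a zero $\zeta(t)$ in the interior of $\Delta$. This zero is unique. Let $W(t)$ and $f(t)$ be the traceless parts of $B_J(t)$ and $-M(\zeta(t),t)$, and put
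$$
D=W-f\quad\text{on }O .
$$
Then $W$ is a constant multiple of an fBm in $\mathbb R^q$. It is independent of the $\sigma$-field $\mathcal G$ generated by $\operatorname{Tr}B_J$ and the outside entries, and $(O,\zeta,f)$ is $\mathcal G$-measurable.

**Lemma 4.1.** *Almost surely, $z$ is an eigenvalue of $Y(t)$ of multiplicity exactly $k$ if and only if $t\in O$, $z=\zeta(t)$ and $D(t)=0$ for one of the countably many pairs $(J,\Delta)$. On compact subsets of $O$,*
$$
|W(s)-W(t)|+|f(s)-f(t)|\le C(\omega)\|g(s)-g(t)\|,\tag{4.2}
$$
*where $g=(\Phi^J,\Xi,B_J)$ is a regular series.*

*Proof.* If $D(t)=0$, then $B_J+M$ vanishes at $\zeta(t)$. Since $\partial_zM$ is invertible, (4.1) shows that $\Phi$ has a zero of order exactly $k$ there.

Conversely, suppose that the eigenprojection $P$ at $z$ has rank $k$, and choose $J$ with $P_J$ invertible. Then $\det G_J=\Phi^J/\Phi$ has a pole of order $k$ at $z$, so $\Phi^J(z,t)\ne0$. Also $B_J+M=G_J^{-1}$ vanishes at $z$. Any small $\Delta$ around $z$ now works.

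On a compact subset of $O$, the function $|\Phi^J|$ is bounded below for $z\in\Delta$. So the increments of $M(z,\cdot)$ are bounded by a multiple of those of $g$. The inequality $\partial_zM\le-1$ transfers this bound to $\zeta$, and then to $f$. $\square$

In the critical case of the next lemma we use Talagrand's idea [Ta] of covering by balls on which the oscillation is unusually small.

**Lemma 4.2.** *Almost surely, $D$ has no zero if $N\le Hq$. If $N>Hq$, its zero set has dimension at most $N-Hq$.*

*Proof.* Fix a closed dyadic cube $I\not\ni0$, and work on the event $\{I\subset O\}$. By (4.2), $D$ is Hölder of every order $H'<H$. Given $\mathcal G$, the variable $D(t)$ has a bounded density. The expected number of dyadic cubes of side $2^{-n}$ whose center satisfies $|D|\le K2^{-nH'}$ is therefore $O(2^{n(N-H'q)})$. This proves the lemma when $N\ne Hq$.

Now let $N=Hq$.

*Step 1: $D$ maps null sets to null sets.* Put $\omega_n(t)=2^{nH}\operatorname{osc}(g,Q_n(t))$. By (R1), all moments of $\omega_n(t)$ are bounded uniformly in $n$ and $t\in I$. Hence $\liminf_n\int_I\omega_n^{2q}<\infty$ almost surely.

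For compact $F\subset I$, let $F_n$ be the union of the dyadic subcubes of side $2^{-n}$ that meet $F$. Then
$$
|D(F)|\le C\liminf_n\int_{F_n}\omega_n^q\le C(\omega)|F|^{1/2}.
$$
The bound extends to relatively open sets, which proves the claim.

*Step 2: for fixed $t$ in the interior of $I$, almost surely*
$$
\liminf_{n}\ 2^{nH}\sup_{|s-t|\le2^{-n}}|D(s)-D(t)|=0.\tag{4.3}
$$
For $|y|\le1$ put $f^{(n)}(y)=2^{nH}(f(t+2^{-n}y)-f(t))$, and define $W^{(n)}$ likewise. By (4.2), (R1) and Fatou's lemma, some subsequence of $(f^{(n)})$ is almost surely bounded in a Hölder norm. Condition on $\mathcal G$, and choose a subsequence that converges uniformly to some $f^{(\infty)}$.

The sequence $(W^{(n)})$ is stationary and mixing, and $\mathbb P(\|W^{(0)}-f^{(\infty)}\|_\infty<\varepsilon)>0$; see Section 5.3. By mixing, the events $\{\|W^{(n)}-f^{(\infty)}\|_\infty<\varepsilon\}$ almost surely occur infinitely often along any fixed subsequence. This proves (4.3).

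*Step 3.* By Fubini's theorem and Vitali's covering theorem, almost all of $I$ is covered by disjoint balls, of radii $r_i$, on which $D$ oscillates by at most $\varepsilon r_i^H$. Step 1 gives
$$
|D(I)|\le C\varepsilon^q\sum_i r_i^N\le C\varepsilon^q.
$$
So $|D(I)|=0$ almost surely, and there is a deterministic $y\in\mathbb R^q$ with $\mathbb P(I\subset O,\ y\in D(I))=0$. The Cameron–Martin space of $W$ contains a function equal to $y$ on $I$. Shifting by it gives $\mathbb P(I\subset O,\ 0\in D(I))=0$. $\square$

For the rest of the section we examine the case $N>Hq$. Let $\mathcal F_n$ be generated by $\mathcal G$ and the values of $W$ on $2^{-n}\mathbb Z^N$, and put $R_n=W-\mathbb E[W\mid\mathcal F_n]$. We need control of the oscillation at all points, including the random zeros of $D$.

**Lemma 4.3.** *Almost surely, for every $t\ne0$,*
$$
\liminf_m\ 2^{mH}\Big(\operatorname{osc}(g,Q_m(t))+\sup_{Q_m(t)}|R_m|\Big)<\infty .
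$$

*Proof.* Let $\theta=\min(2H,1)>H$. Fix a closed dyadic cube $I\not\ni0$ and a large $n$. Let $t$ be the center of a dyadic subcube of side $2^{-2n}$. Below, $n<m\le2n$ and $Q_m=Q_m(t)$.

Write $b(s)=\rho(s)b(t)+b^\perp(s)$, with $b^\perp$ independent of $b(t)$. The covariance of fBm gives $|\rho(s)-1|\le C|s-t|^\theta$. Decompose
$$
g(s)-g(t)=\ell(s)+r(s),\qquad \ell(s)=\sum_\nu\partial_\nu g(t)\,b_\nu^\perp(s).
$$
By independence, $\ell(s)=\sum_i i\,g_i(v(t))[b^\perp(s),b(t),\dots,b(t)]$. Since $v$ is Lipschitz on $I$, multilinearity and (1.9) give
$$
\|r(s)\|_p\le C|s-t|^\theta,\qquad \|r(s)-r(s')\|_p\le C|s-s'|^H .
$$
On $Q_m$ these imply $\|r(s)-r(s')\|_p\le C2^{-m\theta/2}|s-s'|^{H/2}$. By Kolmogorov's criterion, for all large $p$,
$$
\mathbb P\Big(\sup_{Q_m}\|r\|>2^{-mH}\text{ for some }m\in(n,2n]\Big)\le C_p2^{-pn(\theta-H)/2}.\tag{4.4}
$$

Given $B(t)$, the process $\ell$ is Gaussian. Consider
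$$
\Sigma=\sum_m2^{mH}\sup_{Q_m}\|\ell\|.
$$
Its conditional mean is at most $Cn\|\nabla g(t)\|$. It is the supremum of the centered Gaussian variables $\sum_m2^{mH}\operatorname{Re}\langle\ell(s_m),y_m\rangle$ over $s_m\in Q_m$ and unit vectors $y_m$. By (5.4) and the bound on $\rho$,
$$
2^{(m+m')H}\,|\mathbb Eb^\perp(s_m)b^\perp(s_{m'})|\le C2^{-|m-m'|(\theta-H)}.
$$
These Gaussian variables thus have variance at most $Cn\|\nabla g(t)\|^2$. Borell's inequality gives, for large $K$,
$$
\mathbb P\big(\Sigma>Kn\|\nabla g(t)\|\big)\le e^{-cK^2n}.\tag{4.5}
$$

The same argument applies to $\Sigma'=\sum_m2^{mH}\sup_{Q_m}|R_m|$. Indeed, $R_m$ vanishes at the corners of $Q_m$, and its increments have no larger variance than those of $W$. For $m'\ge m$, each coordinate satisfies
$$
|\mathbb ER_m(s)R_{m'}(s')|=|\mathbb ER_{m'}(s)R_{m'}(s')|\le C2^{-2m'H}.
$$
Hence $\mathbb P(\Sigma'>Kn)\le e^{-cK^2n}$.

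Choose $p$ and $K$ so large that this bound, (4.4) and (4.5) remain summable in $n$ after a union over the $O(2^{2nN})$ centers. By (R2), $\sup_I\|\nabla g\|<\infty$. Every point of $I$ has the same cubes $Q_m$, $m\le 2n$, as one of the centers. By the Borel–Cantelli lemma, for all large $n$ the average over $m\in(n,2n]$ of the quantity in the statement is bounded, uniformly on $I$. $\square$

We now introduce the local time of $D$ at zero by the usual Fourier method [GH]. Condition on $\mathcal G$. Let $p_\varepsilon$ be the centered Gaussian density of variance $\varepsilon$ on $\mathbb R^q$, and for $\psi\in C_c(O)$ put
$$
L^\varepsilon(\psi)=\int\psi(t)\,p_\varepsilon(D(t))\,dt.
$$
The bounds in (B3) hold for $b$. On the support of $\psi$ they imply
$$
\big|\mathbb E[e^{\iota y\cdot D(s)+\iota y'\cdot D(t)}\mid\mathcal G]\big|\le\exp\big(-c|y+y'|^2-c|s-t|^{2H}|y|^2\big).\tag{4.6}
$$
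The integral of the right side in $(y,y')$ is $C|s-t|^{-Hq}$, which is integrable because $N>Hq$. By Fourier inversion and dominated convergence, $L^\varepsilon(\psi)$ converges in conditional $L^2$. The rate does not depend on $f$, and depends on the field only through the constants in (B3).

The limit defines a measure $L$ carried by the zeros of $D$. Its conditional mean has a positive density, and
$$
\mathbb E[L(ds)L(dt)\mid\mathcal G]\le C|s-t|^{-Hq}\,ds\,dt.
$$
In particular, $L$ has locally finite energy of every order below $N-Hq$.

**Lemma 4.4.** *If $N>Hq$, then almost surely the support of $L$ in $O$ is the whole zero set of $D$. Consequently, the zero set has dimension $N-Hq$ in every neighborhood of each of its points.*

*Proof.* Fix a rational open ball $U$, and work on $\{\bar U\subset O\}$. Let $\mathcal E_n(K)$ be the event that some dyadic cube $Q\subset U$ of side $2^{-n}$ satisfies
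$$
\sup_Q|D-R_n|\le K2^{-nH}.
$$
This event belongs to $\mathcal F_n$. On it, choose such a cube measurably, and let $\psi$ be a fixed non-negative bump function scaled to the middle half of $Q$.

On the support of $\psi$, (5.5) shows that each coordinate of $R_n$ satisfies
$$
\operatorname{Var}R_n(t)\asymp2^{-2nH},\qquad \operatorname{Var}(R_n(s)\mid R_n(t))\ge c|s-t|^{2H}.
$$
The Gaussian density bounds then give
$$
\mathbb E[L(\psi)\mid\mathcal F_n]\ge c_K2^{-n(N-Hq)},\qquad \mathbb E[L(\psi)^2\mid\mathcal F_n]\le C2^{-2n(N-Hq)}.
$$
Hence $\mathbb P(L(U)>0\mid\mathcal F_n)\ge c_K^2/C$ on $\mathcal E_n(K)$.

Suppose that $D$ has a zero in $U$. By Lemma 4.3 and (4.2), for some $K$ the event $\mathcal E_n(K)$ occurs infinitely often. By Lévy's zero–one law, $\mathbb P(L(U)>0\mid\mathcal F_n)\to\mathbf 1_{[L(U)>0]}$. Thus $L(U)>0$. The dimension statement follows from Frostman's lemma and Lemma 4.2. $\square$

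**Lemma 4.5.** *Let $N>Hq$, $|J|=k$, $j\in J$ and $h_0=\operatorname{diag}(x_j-x_i)_{i\in J}$. Condition on the entries outside $J\times J$. For every $\varepsilon>0$, with positive probability some $Y(t)$ has an eigenvalue $z$ of multiplicity exactly $k$ such that*
$$
|t|+|z-x_j|+\|B_J(t)-h_0\|<\varepsilon.
$$

*Proof.* At $t=0$ we have $\Phi^J(x_j,0)=\phi_J(x_j)\neq0$ and $M(z,0)=x_j-z-h_0$. Choose a small interval $\Delta$ around $x_j$, and then a small ball $U$ near $0$ with $0\notin\bar U$.

With positive probability, $\operatorname{Tr}B_J$ is as close to $\operatorname{Tr}h_0$ on $\bar U$ as we wish. In that case $\bar U\subset O$, and on $U$ the root $\zeta(t)$ is close to $x_j$ and $-M(\zeta(t),t)$ is close to $h_0$. Since $\mathbb E[L(U)\mid\mathcal G]>0$, with positive probability $D(t)=0$ for some $t\in U$. At such a point, $B_J(t)=-M(\zeta(t),t)$. $\square$

*Proof of Theorem 1.3.* Part (i) follows from Lemmas 4.1 and 4.2, applied to every multiplicity $k'\ge k$. Part (ii) follows from Lemma 4.5.

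For (iii), note that $\mathcal K_k$ is the common zero set of $\Phi,\partial_z\Phi,\dots,\partial_z^{k-1}\Phi$. By (2.4), for every compact set $F$,
$$
\mathbb P(\mathcal K_k\cap F=\emptyset,\ \mathcal K_k^d\cap F\ne\emptyset)\to0.
$$
It remains to show that, for every open set $V$,
$$
\mathbb P(\mathcal K_k\cap V\ne\emptyset,\ \mathcal K_k^d\cap V=\emptyset)\to0.\tag{4.7}
$$

By Lemmas 4.1, 4.2 and 4.4, the event $\{\mathcal K_k\cap V\neq\emptyset\}$ is, up to a null set, a countable union of events of the following form. For a multiplicity $k'\ge k$ with $N>Hq_{k'}$, a pair $(J,\Delta)$ with $|J|=k'$, and a rational ball $U$, we have $\bar U\subset O$, the graph of $\zeta$ over $\bar U$ lies in $V$, and $L(U)>0$. It suffices to prove (4.7) on each such event.

Carry out the same construction for $Y_d$. Since $M_d\to M$, the functions $\zeta_d$ and $D_d=W_d-f_d$ are defined on $\bar U$ with probability tending to one on that event. They converge there uniformly in probability to $\zeta$ and $D$.

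Let $\psi$ be continuous, positive on $U$ and zero elsewhere. For fixed $\varepsilon$ we have $L_d^\varepsilon(\psi)\to L^\varepsilon(\psi)$. By (B3) and the independence of $W_d$ and $f_d$, estimate (4.6) holds uniformly in $d$. Therefore $L_d(\psi)\to L(\psi)>0$ in probability. When $L_d(\psi)>0$, the function $D_d$ has a zero $t\in U$, and $(t,\zeta_d(t))\in\mathcal K_k^d$. This proves (4.7). $\square$

*Proof of Theorem 1.4.* Let $\mathcal C_j^\circ\subset\mathcal C_{j,k}$ be the set of times at which the eigenvalues with labels $J=\{j,\dots,j+k-1\}$ coincide and differ from all the others.

*Step 1: almost surely, $\mathcal C_j^\circ$ is empty or unbounded.* Fix $r>0$, and let $\mathcal J(s)$ be the set of labels $i$ for which $\mathcal C_i^\circ$ is non-empty and lies in the ball of radius $r$ around $s$. These sets are disjoint when the balls are disjoint.

At the edge, $\mathbb P(j\in\mathcal J(s))$ does not depend on $s$, by Theorem 1.2. It must therefore be zero.

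In the bulk, $\{\mu_i(s):i\in\mathcal J(s)\}$ is a stationary point process whose intensity $\sigma$ does not depend on $s$. The full spectrum has density one almost surely. By the ergodic theorem, $\mathcal J(s)$ has a density in $\mathbb Z$ whose mean is $\sigma$. Infinitely many of these sets are pairwise disjoint, so $\sigma=0$.

In both cases, letting $r\to\infty$ proves the claim.

*Step 2: a zero–one law.* Condition on $(x_i)$. Let $h$ range over the symmetric or Hermitian matrices supported in a fixed finite block. The operator $Y(t)+\epsilon(t)+h$ is norm-resolvent continuous in $(t,h)$. Its spectrum is unbounded in both directions in the bulk, and locally uniformly bounded above at the edge. So the enumeration $\mu_i(t)$ extends uniquely to a continuous ordered enumeration $\mu_i(t,h)$.

Now shift finitely many entries of $B$ by smooth, compactly supported functions that vanish at $0$, and call the shift $h(t)$. Since $Y$ is the limit of its finite sections, it changes to $Y+h$. The labelled eigenvalues become $\mu_i(t,h(t))$, and they are unchanged outside a compact set.

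The event that $\mathcal C_j^\circ$ is unbounded is thus invariant under a dense subspace of the Cameron–Martin space. Its conditional probability is $0$ or $1$.

*Step 3: positivity.* Enumerate in the same way the eigenvalues of $Y(t)+\epsilon(t)-B_J(t)+h$, with $h$ supported in $J\times J$. This enumeration depends only on the outside entries. At $t=0$, along the segment from $h=0$ to the matrix $h_0$ of Lemma 4.5, the eigenvalues with labels in $J$ stay in $[x_{j+k-1},x_j]$ and the others do not move.

Hence, for $(t,h)$ near $(0,h_0)$, the eigenvalues near $x_j$ are exactly those with labels in $J$. Lemma 4.5 gives $\mathbb P(\mathcal C_j^\circ\ne\emptyset\mid(x_i))>0$. By Steps 1 and 2, $\mathcal C_j^\circ$ is almost surely unbounded.

Represent a point of $\mathcal C_j^\circ$ as a zero of $D$ by Lemma 4.1. By continuity, all nearby zeros of $D$ also belong to $\mathcal C_j^\circ$. Lemma 4.4 gives the lower bound on the dimension. Lemma 4.2, applied to all $k'\ge k$, gives the upper bound. This proves (i).

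*Step 4: convergence.* For the choice (1.8), the field (3.2) is, up to a deterministic factor tending to one, the rescaled fBm conditioned to vanish at $t_0$. So (B3) follows from (T), which holds with $\alpha=H$, and (5.5).

By Theorem 1.3 and the proof of Theorem 1.2, the sets $\mathcal K_{k'}^d$, $k'\ge k$, converge jointly with the functions $\mu^d_i$. We may assume that they converge almost surely. Limits of points of $\mathcal C^d_{j,k}$ then lie in $\mathcal C_{j,k}$.

Conversely, let $t\in\mathcal C_{j,k}$, and let $J'\supset J$ be the set of all labels involved in that collision. The corresponding point of $\mathcal K_{|J'|}$ is a limit of points of $\mathcal K_{|J'|}^d$. By (3.3) and the convergence of the $\mu_i^d$, for large $d$ these collisions involve exactly the labels in $J'$. Their times lie in $\mathcal C^d_{j,k}$ and tend to $t$. This proves (ii). $\square$

Corollary 1.2 follows from (1.8), because the distance from $0$ to a closed set is continuous in the Fell topology.

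## 5. Appendix

### 5.1. A single random matrix

Let $X$ be a GOE, GUE or Wigner matrix with off-diagonal variance one. The eigenvalues of $\gamma_d(X-E\sqrt d)$ converge in law to $\mathrm{Sine}_\beta$ in the bulk [VV1, BEYY]. This process is simple and stationary, and has density one almost surely. At the edge, the largest eigenvalues converge jointly to those of the simple process $\mathrm{Airy}_\beta$ [RRV, BEY].

Let $s_d$ be the Stieltjes transform of the empirical spectral measure of $X/\sqrt d$, and let $s(z)=(-z+\sqrt{z^2-4})/2$. For the GOE and GUE, there is $y_0>0$ such that, for all $p$,
$$
\|s_d(x+\iota y)-s(x+\iota y)\|_p\le C_p/(dy),\qquad |x|\le2,\quad 0<y\le y_0\tag{5.1}
$$
[BMP]. For Wigner matrices we use (5.1) only with $p=2$ and $dy$ larger than a constant [CMS, GNTT].

We also use the entrywise local law [BK], which does not require identical distributions. Let $R=(X/\sqrt d-z)^{-1}$, with $|z-E|\asymp\operatorname{Im}z\asymp(\gamma_d\sqrt d)^{-1}$. For every $\varepsilon>0$, outside an event of superpolynomially small probability,
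$$
\max_{i,j}|R_{ij}|\le d^\varepsilon,\qquad \max_i\operatorname{Im}R_{ii}\le d^{\varepsilon-1/2}\gamma_d.
$$
In the bulk this follows from the law at height $d^{-1+\varepsilon/2}$ by the standard monotonicity argument in $\operatorname{Im}z$.

### 5.2. Gaussian measures

If $\mathbf Z$ has independent centered Gaussian coordinates of variance $\sigma^2$, then
$$
\mathbb P(\mathbf Z\in\mathcal A)\;\mathbb P(\operatorname{dist}(\mathbf Z,\mathcal A)>r)\le e^{-r^2/(4\sigma^2)}.\tag{5.2}
$$
Borell's inequality states that the supremum of a centered Gaussian family with variances at most $\sigma^2$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2\sigma^2)}$. Both inequalities are in [Le].

A measurable set that is invariant under a dense subspace of the Cameron–Martin space has measure $0$ or $1$ [Bo, Section 2.5].

Let $X$ be associated with a field $\xi$ of unit variance, and let $F$ be Lipschitz. The rotation argument of Maurey and Pisier [Ps] gives
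$$
\|F(X(s))-F(X(t))\|_p\le C_p\|\xi(s)-\xi(t)\|_2\,\|\nabla F(X(t))\|_p.\tag{5.3}
$$
One integrates $\nabla F$ along the circular arc from $X(s)$ to $X(t)$, on which position and velocity are independent.

### 5.3. Fractional Brownian motion

Let $\theta=\min(2H,1)$. For $|s|\le r$ and $|s'|\le r'\le r$, the covariance formula gives
$$
|\mathbb Eb(s)b(s')|\le C(rr')^H(r'/r)^{\theta-H}.\tag{5.4}
$$
In particular, the stationary Gaussian sequence $2^{nH}b(2^{-n}\,\cdot)$ is mixing. Pitt [Pi] proved that
$$
\operatorname{Var}\big(b(t)\mid b(s):|s-t|\ge r\big)\ge cr^{2H},\qquad 0<r\le|t|.\tag{5.5}
$$

Up to a constant factor in the norm, the Cameron–Martin space of $b$ is the completion of $\{h-h(0):h\in C_c^\infty\}$ for the squared norm $\int|\hat h(y)|^2|y|^{2H+N}dy$. Let $\chi\in C_c^\infty$ with $\chi(0)=1$. The norm of $\chi(\cdot/R)-1$ is $O(R^{-H})$, so the functions $h\in C_c^\infty$ with $h(0)=0$ form a dense subspace. Since the Cameron–Martin space contains these functions, the support of the law of $b$ on a ball centered at $0$ consists of all continuous functions vanishing at $0$.
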